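# Unbiased Gradients at Finite Expected Cost for Conditional Stochastic Optimization, without Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider conditional stochastic optimization when the inner conditional law is sampled by Markov chain Monte Carlo (MCMC). For uniformly ergodic kernels and bounded integrands, Alvarez and Jasra gave an unbiased gradient estimator with finite variance but infinite expected cost. We construct one for which both are finite, provided that the gradient of the outer function has a Hölder derivative. The method uses only draws from the kernel, draws from an initial law, and evaluations of the integrand and of unnormalized densities. It needs no coupling, minorization, irreducibility or reversibility. The variance and the expected cost are each $O(\log D)$, where $D$ bounds the relative entropy of the target with respect to the initial law and the absolute log-normalizing constant. We prove that the order $\log^2D$ of their product is optimal among all unbiased methods of expected cost at most $e^{\sqrt D}$. We also estimate the full gradient when both layers require MCMC.

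## 1 Introduction

Let $(Z,X)$ take values in a product $\mathsf Z\times\mathsf X$ of standard Borel spaces, with law $\pi(dz)\nu_z(dx)$. Let $\Xi\subseteq\mathbb R^k$, $g:\mathsf Z\times\mathsf X\times\Xi\to\mathbb R^k$ and $f:\mathsf Z\times\mathbb R^k\to\mathbb R$. In conditional stochastic optimization (CSO) one minimizes
$$F(\xi)=\mathbb E\big[f\big(Z,\mathbb E[g(Z,X,\xi)\mid Z]\big)\big].$$
When derivatives and expectations may be exchanged, $\nabla F(\xi)=\mathbb E[H(Z,\xi)]$, where
$$H(z,\xi)=\nu_z\big(\nabla g(z,\cdot,\xi)\big)^{\top}\nabla f\big(z,\nu_z(g(z,\cdot,\xi))\big).$$

We work in the setting of Alvarez and Jasra [1]. The joint density is known up to a constant, and $\nu_z$ is sampled by a Markov kernel $M_z$. Their Proposition 2.1 gives an unbiased estimator of $H(z,\xi)$ with finite variance. It assumes a Doeblin condition on $M_z$, bounded $g$ and $\nabla g$, and bounded Lipschitz $\nabla f$. As they point out, the expected cost is infinite.

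Finite expected cost is known under stronger forms of access. With independent draws from $\nu_z$, antithetic multilevel estimators achieve it when $\nabla f$ has a Hölder derivative [3, 10, 18]. Wang and Wang [19] extend this approach to MCMC, with exact sampling of the outer variable. They require a coupling under which two copies of the chain meet, as in [9, 11]. Such couplings are designed one algorithm at a time, with no guarantee that one can be found [2, Section 5.2].

There are also general devices that use the density. Regeneration can be created by modifying the chain [4, 13, 15], but the cost is then governed by the time between regenerations. Importance sampling can be debiased under moment conditions on the weights [7], but its sample size is typically exponential in the relative entropy [5].

We prove the following.

1. Finite variance and finite expected cost can be achieved with an arbitrary invariant kernel, used as a black box. The Doeblin and boundedness conditions are replaced by a Poisson equation for the integrand alone and a finite relative entropy. Variance and cost grow only logarithmically with that entropy.
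2. Under the Doeblin condition of [1], the entropy need not be finite.
3. The same method estimates $\nabla F(\xi)$ when neither layer is sampled exactly.
4. The dependence on the entropy is optimal, in the sense of Proposition 2.4.

We ask for more smoothness than a Lipschitz $\nabla f$. Some such condition is needed for uniform bounds, even with independent draws. Nguyen [16, Section 11] gives a Lipschitz $C^1$ function of the bias of a coin that has no unbiased estimator with uniformly bounded second moment and expected cost.

Several ingredients are borrowed. Randomized telescoping is due to [14, 17], and antithetic differences are used as in [3, 10]. Kac's formula [12] was combined with rejection sampling on a region of low density by Douc et al. [8], in order to design samplers. We use it for a different purpose. Suitably chosen stretches of one long trajectory are exact copies of a shorter run, and this replaces the coupling. Doubly exponential run lengths then allow these stretches to be reached in few levels.

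Section 2 describes the estimator and states the results. Section 3 gives two examples. The proofs are in Appendices A–D.

## 2 Approach

### 2.1 Markovian Stochastic Approximation

Given a $\pi$-invariant kernel $K$ and step sizes $\gamma_n$, the scheme of [1], written as a descent, is
$$Z_n\sim K(Z_{n-1},\cdot),\qquad \xi_n=\xi_{n-1}-\gamma_n\widehat H(Z_n,\xi_{n-1}).$$
We change only the estimator $\widehat H$.

Fix $(z,\xi)$, and write $\nu=\nu_z$ and $M=M_z$, so that $\nu M=\nu$. Set
$$G=(g,\nabla g)(z,\cdot,\xi),\qquad a=\nu(G)=(m,J),\qquad \psi=\nabla f(z,\cdot),\qquad \Phi(u,B)=B^\top\psi(u).$$
Then $H=\Phi(a)$. Norms of vectors and matrices are Euclidean.

Let $\eta$ be an initial law with a positive, computable density. Dividing the unnormalized joint density by it gives a function $w:\mathsf X\to[0,\infty)$ with
$$\nu(dx)=w(x)\eta(dx)/c,$$
where $c=\eta(w)$ is unknown.

An *operation* is a draw from $\eta$, a draw from $M(x,\cdot)$, or an evaluation of $G(x)$ or $w(x)$, at a point $x$ of our choice. The *cost* of an estimator is the number of operations it uses.

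### 2.2 Unbiased Estimate of $H(Z,\xi)$

The parameters are $\alpha\in(0,1]$ and an integer $\Lambda\ge1$. Put $\lambda=1+\alpha/2$ and
$$n_0=0,\qquad n_{l+1}=\lfloor\lambda n_l\rfloor+1,\qquad N_l=2^{n_l},\qquad s_l=N_l^{1/4}.$$
The initial law at level $l$ is
$$\mu_l=\eta\quad(l<\Lambda),\qquad\quad \mu_l(dx)\propto\min\{w(x),s_l\}\,\eta(dx)\quad(l\ge\Lambda).$$
For $l\ge\Lambda$ we sample it by proposing from $\eta$ and accepting with probability $\min\{1,w/s_l\}$.

Let $\mathbf{MC}(\mu,n)$ be the procedure that draws $X_0\sim\mu$, runs $M$, and returns $n^{-1}\sum_{t=1}^nG(X_t)$. The estimator is computed as follows.

1. Draw $L=l$ from
$$\mathbb P_L(l)\propto N_l^{-1}\big(1+(l-\Lambda)_+\big)^{-2},\qquad l\ge0.$$
Put $N=N_l$. If $l\ge1$, also put $n=N_{l-1}$ and $r=N/n$.
2. Obtain $A$ from $\mathbf{MC}(\mu_l,N)$, and denote the trajectory by $(X_t)$.
3. If $1\le l\le\Lambda$, obtain $A_0,\dots,A_{r-1}$ from independent runs of $\mathbf{MC}(\eta,n)$.
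4. If $l>\Lambda$, *mark* each time $t\ge1$ with probability $\min\{1,s_l/w(X_t)\}$, using independent coins. Let $\sigma_0=0$, let $\sigma_1<\sigma_2<\cdots$ be the marked times, and continue the trajectory to $\sigma_N$. For $j=0,\dots,r-1$ put $T_j=\sigma_{jn}$ and draw $I_j\in\{0,1\}$ with success probability
$$\min\{w(X_{T_j}),s_{l-1}\}\,/\min\{w(X_{T_j}),s_l\}.$$
If $I_j=1$, set $A_j=n^{-1}\sum_{t=T_j+1}^{T_j+n}G(X_t)$. Otherwise obtain $A_j$ from an independent run of $\mathbf{MC}(\mu_{l-1},n)$.
5. Return $\widehat H=\Delta_l/\mathbb P_L(l)$, where
$$\Delta_0=\Phi(A),\qquad \Delta_l=\Phi(A)-\frac1r\sum_{j=0}^{r-1}\Phi(A_j)\quad(l\ge1).$$

At high levels almost every time is marked. The short stretches then nearly tile the long one, so the first-order part of $\Delta_l$ nearly cancels.

### 2.3 Theory

We use the following assumption.

**(A1)** There is a constant $C_0\ge1$ such that the following hold.

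1. There is a measurable $\widehat G$, with $M\|\widehat G\|$ finite everywhere, such that $G-a=\widehat G-M\widehat G$ and
$$\nu(\|\widehat G\|^4)\le C_0^4,\qquad \sup_{t\ge0}\eta M^t(\|\widehat G\|^4)\le C_0^4.$$
2. There is a matrix $Q$ such that $\|J\|,\|\psi(m)\|,\|Q\|\le C_0$ and, for all $u\in\mathbb R^k$,
$$\|\psi(m+u)-\psi(m)-Qu\|\le C_0\min\{\|u\|,\|u\|^{1+\alpha}\}.$$
3. $D:=\mathrm{KL}(\nu\,\|\,\eta)+|\log c|<\infty$.

Part 1 concerns only the integrand $G$, which may be unbounded. It holds if $G$ is bounded and $M(x,\cdot)\ge\varepsilon\kappa$ for all $x$, for some $\varepsilon>0$ and probability $\kappa$. Indeed $\widehat G=\sum_{t\ge0}(M^tG-a)$ is then bounded by $2\sup\|G\|/\varepsilon$. Part 2 holds if $\psi$ is Lipschitz and has an $\alpha$-Hölder derivative near $m$.

**Proposition 2.1.** *Assume (A1). For every $\Lambda\ge1$,*
$$\mathbb E[\widehat H]=H(z,\xi),\qquad \mathbb E\|\widehat H\|^2<\infty,\qquad \mathbb E[\mathrm{cost}]<\infty.$$
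*If $D\le\bar D$ and $\Lambda=\min\{l\ge1:\log s_l\ge2(\bar D+1)\}$, then*
$$\mathbb E\|\widehat H\|^2\le C\log(2+\bar D),\qquad \mathbb E[\mathrm{cost}]\le C\log(2+\bar D),$$
*where $C$ depends only on $(\alpha,C_0,k)$.*

If $\alpha$, $C_0$ and $\bar D$ do not depend on $(z,\xi)$, every step in Section 2.1 therefore has bounded variance and bounded expected cost.

The assumptions of [1] do not imply $D<\infty$. The next result shows that this condition is unnecessary for their kernels.

**Proposition 2.2.** *Suppose that $M(x,\cdot)\ge\varepsilon\kappa$ for all $x$, that $G$ is bounded, and that (A1) 2 holds. Then the estimator, applied to the enlarged chain of Appendix B, is unbiased for $H(z,\xi)$ and has finite variance and finite expected cost. It uses neither $\varepsilon$ nor $\kappa$.*

When the marginal density of $Z$ is also known up to a constant, the construction can be applied twice.

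**Proposition 2.3.** *Fix $\xi$. Suppose that (A1) holds for every $z$, with common $\alpha,C_0$ and with $D\le\bar D$, all objects being measurable in $z$. Suppose that $\pi\propto w^{\circ}\eta^{\circ}$, where $\eta^\circ$ can be sampled and $w^\circ$ evaluated. Suppose finally that (A1) 1 and 3 hold, with the same bounds, for $(\pi,\eta^\circ,w^\circ,K)$ and the integrand $H(\cdot,\xi)$. Then $\pi(H(\cdot,\xi))=\nabla F(\xi)$ has an unbiased estimator whose second moment and expected cost, counting both layers, are at most $C\log^2(2+\bar D)$.*

For the lower bound, an *algorithm* is any randomized procedure that chooses operations adaptively, stops almost surely, and returns a number. It may know $\mathsf X$, $\eta$, $f$, $c$ and $\bar D$.

**Proposition 2.4.** *There are absolute constants $c_*,D_*>0$ with the following property. Let $k=1$, $f(z,u)=u^2/2$ and $\bar D\ge D_*$. Consider all models that satisfy (A1) with $\alpha=1$, $C_0=4$ and $D\le\bar D$. Suppose that on each of them an algorithm is unbiased for $H$, has variance at most $V$, and has expected cost at most $W$, where $1\le W\le e^{\sqrt{\bar D}}$. Then*
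$$VW\ge c_*\log^2\bar D.$$

Thus the product of the two bounds in Proposition 2.1 has the optimal order. The restriction on $W$ excludes methods that can afford to sample $\nu$ by rejection. The statement concerns the class (A1), and we do not claim optimality within the smaller class with a fixed Doeblin constant.

**Remark.** Suppose that $\psi$ is only Lipschitz. Take $\alpha=0$, so that $N_l=2^l$, together with $\Lambda=\infty$ and $\mathbb P_L(l)\propto2^{-\beta l}$, $\beta\in(0,1)$. Inequality (A.5) below, with $p=1$, gives $\mathbb E\|\Delta_l\|^2\le C2^{-l}$. The conclusion of [1], unbiasedness and finite variance, therefore holds with (A1) 1 in place of the Doeblin and boundedness conditions.

## 3 Examples

The examples are analytical, and we report no simulations.

### 3.1 State-Space Models

Let $\nu$ be the smoothing law of a hidden path of length $\mathscr T$, and let $\eta$ be its prior. Then $w$ is a product of $\mathscr T$ observation densities. If each lies in $[e^{-h},e^h]$, then $|\log c|\le h\mathscr T$ and $\mathrm{KL}(\nu\|\eta)\le2h\mathscr T$. We may take $\bar D=3h\mathscr T$.

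Suppose that the bound on $G$, the constants in (A1) 2 and the Doeblin constant of $M$ do not depend on $\mathscr T$. Proposition 2.1 then gives second moment $O(\log\mathscr T)$ with $O(\log\mathscr T)$ expected operations. No coupled version of the smoother has to be implemented.

### 3.2 Symmetric Modes

Suppose that $\mathsf X$ is partitioned into finitely many sets of positive $\nu$-mass, none of which the chain can leave. Suppose that $M$ has Doeblin constant $\varepsilon$ on each set, and that the bounded function $G$ has the same conditional mean on each. This idealizes a mixture posterior, a sampler that does not switch labels, and a label-invariant integrand.

Two chains started in different sets cannot meet under any coupling. Nevertheless (A1) 1 holds with $\|\widehat G\|\le2\sup\|G\|/\varepsilon$, whatever the number of sets.

## Appendix A. Proof of Proposition 2.1

We begin with a form of Kac's formula [12] that needs no ergodicity.

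**Lemma A.1.** *Let $b:\mathsf X\to(0,1]$ be measurable and let $\mu=b\nu/\nu(b)$. Start the chain from $\mu$ and mark each $t\ge1$ with probability $b(X_t)$. Let $\sigma_0=0$ and let $\sigma_1<\sigma_2<\cdots$ be the marked times. Then each $\sigma_i$ is almost surely finite, $X_{\sigma_i}\sim\mu$, and for measurable $\varphi\ge0$,*
$$\mathbb E\sum_{t=0}^{\sigma_N-1}\varphi(X_t)\le N\,\frac{\nu(\varphi)}{\nu(b)}.$$

*Proof.* Let $\overline{\mathbb E}$ refer to a stationary chain indexed by $\mathbb Z$, with the marking rule applied at all times. Conditioning on a mark at time $0$ gives the process in the statement. Shifting time by $t$ gives
$$\nu(b)\,\mathbb E[\varphi(X_t);\sigma_1>t]=\overline{\mathbb E}[\varphi(X_0);\text{ the last mark in }(-\infty,0]\text{ is at }-t].$$
The events on the right are disjoint. Summing over $t\ge0$ proves the inequality for $N=1$, and $\varphi=1$ shows that $\sigma_1<\infty$.

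In the same way,
$$\nu(b)\,\mathbb E\varphi(X_{\sigma_1})=\sum_{t\ge1}\overline{\mathbb E}[\varphi(X_0);\ 0\text{ is marked and the preceding mark is at }-t]\le\nu(b\varphi).$$
So the law of $X_{\sigma_1}$ is at most $\mu$. Both are probability measures, so they are equal. The strong Markov property completes the proof. ∎

Below, $C$ depends only on $(\alpha,C_0,k)$ and may change from line to line. For $l\ge\Lambda$ put
$$p_l=\nu(\min\{1,s_l/w\}),\qquad\delta_l=1-p_l,\qquad p=p_\Lambda>0.$$
The sequence $p_l$ is nondecreasing, and
$$\mu_l=\frac{\min\{1,s_l/w\}\,\nu}{p_l}=\frac{\min\{w,s_l\}\,\eta}{c\,p_l}\le\frac{\nu}{p}.\tag{A.1}$$

**Step 1: a single average.** Put $d_t=\widehat G(X_t)-M\widehat G(X_{t-1})$. These are martingale differences, and
$$\sum_{t=T+1}^{T+n}(G(X_t)-a)=\sum_{t=T+1}^{T+n}d_t+M\widehat G(X_T)-M\widehat G(X_{T+n}).\tag{A.2}$$
If the chain starts from $\eta$ or $\nu$, then $d_t$ and $M\widehat G(X_t)$ have $L^4$ norms at most $2C_0$ and $C_0$. Let $\bar A$ be the output of $\mathbf{MC}(\eta,n)$ or $\mathbf{MC}(\nu,n)$. The Burkholder and Minkowski inequalities give
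$$\mathbb E\|\bar A-a\|^4\le Cn^{-2},\qquad \|\mathbb E\bar A-a\|\le Cn^{-1}.$$

For $e=(u,B)$ write $\Phi(a+e)=H+\mathcal Le+R(e)$, where $\mathcal Le=B^\top\psi(m)+J^\top Qu$ and
$$R(e)=J^\top\{\psi(m+u)-\psi(m)-Qu\}+B^\top\{\psi(m+u)-\psi(m)\}.$$
By (A1) 2,
$$\|H\|+\|\mathcal L\|\le C,\qquad\|R(e)\|\le C(\|e\|^{1+\alpha}+\|e\|^2).\tag{A.3}$$
Using also (A.1), the output $\bar A$ of $\mathbf{MC}(\mu_l,n)$ satisfies, for all $l$ and $n$,
$$\mathbb E\|\bar A-a\|^2\le\frac{C}{pn},\qquad \mathbb E\|R(\bar A-a)\|^2\le\frac{C}{p\,n^{1+\alpha}}.\tag{A.4}$$
In particular, if $H_l$ denotes the mean of $\Phi(A)$ at level $l$, then $H_l\to H$.

**Step 2: the law of the short averages.** We claim that each $A_j$ has the law of $\mathbf{MC}(\mu_{l-1},n)$. This is immediate for $l\le\Lambda$.

For $l>\Lambda$, Lemma A.1 gives $X_{T_j}\sim\mu_l$. By (A.1),
$$\mathbb P(X_{T_j}\in dx,\ I_j=1)=\frac{p_{l-1}}{p_l}\,\mu_{l-1}(dx).$$
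By the strong Markov property, $A_j$ has the claimed law given $I_j=1$. It has this law given $I_j=0$ by construction.

Hence $\mathbb E\Delta_l=H_l-H_{l-1}$ for $l\ge1$. Moreover, with $\Gamma=A-r^{-1}\sum_jA_j$,
$$\Delta_l=\mathcal L\Gamma+R(A-a)-\frac1r\sum_jR(A_j-a).$$
By (A.4) and convexity,
$$\mathbb E\|\Delta_l\|^2\le C\,\mathbb E\|\Gamma\|^2+Cp^{-1}n^{-1-\alpha}.$$

**Step 3: the levels $1\le l\le\Lambda$.** Here the $A_j$ are independent. Each has variance at most $C/n$ and bias at most $C/n$. Therefore $\mathbb E\|\Gamma\|^2\le C/(pN)+C/n^2$, and
$$\mathbb E\|\Delta_l\|^2\le\frac Cp\big(N_l^{-1}+N_{l-1}^{-1-\alpha}\big).\tag{A.5}$$
Also $\mathbb E\|\Delta_0\|^2\le C$.

**Step 4: the levels $l>\Lambda$.** Write $\delta=\delta_{l-1}$. The blocks $(T_j,T_j+n]$ are disjoint subsets of $(0,\sigma_N]$, of total length $N$. For $t\ge1$ define
$$\omega_t=\mathbf 1\{t\le N\}-\sum_jI_j\mathbf 1\{T_j<t\le T_j+n\}\in\{-1,0,1\}.$$
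Regard $I_j$ as drawn at time $T_j$. Then $\omega_t$ is determined by the states and coins up to time $t-1$, and it vanishes for $t>\sigma_N$.

If $\omega_t\ne0$, then $t$ is one of three kinds:

- one of the $\sigma_N-N$ times in $(N,\sigma_N]$;
- one of the $\sigma_N-N$ times in $(0,\sigma_N]$ outside all blocks;
- a time in a block with $I_j=0$.

Lemma A.1 gives $\mathbb E\sigma_N\le N/p_l$, and Step 2 gives $\mathbb P(I_j=0)=1-p_{l-1}/p_l\le\delta$. Thus
$$\mathbb E\sum_t|\omega_t|\le2N(p_l^{-1}-1)+N\delta\le3N\delta/p.\tag{A.6}$$

For the analysis, generate all $r$ independent runs of $\mathbf{MC}(\mu_{l-1},n)$, whether or not they are used. Let $S_j$ be the martingale sum in (A.2) for the $j$th run. Applying (A.2) to every average gives
$$N\Gamma=\sum_t\omega_td_t-\sum_j(1-I_j)S_j+\mathcal B,$$
where $\mathcal B$ collects at most $4r+2$ boundary terms. We bound the three parts in turn.

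For the first, put $\varphi(x)=\mathbb E[\|d_1\|^4\mid X_0=x]$, so that $\nu(\varphi)\le16C_0^4$. The event $\{t\le\sigma_N\}$ is determined at time $t-1$, so Lemma A.1 gives
$$\mathbb E\sum_{t=1}^{\sigma_N}\|d_t\|^4=\mathbb E\sum_{t=0}^{\sigma_N-1}\varphi(X_t)\le CN/p.$$
Orthogonality of martingale differences, Fatou's lemma, the Cauchy–Schwarz inequality and (A.6) now yield
$$\mathbb E\Big\|\sum_t\omega_td_t\Big\|^2\le\mathbb E\sum_t|\omega_t|\,\|d_t\|^2\le\Big(\frac{3N\delta}p\Big)^{1/2}\Big(\frac{CN}p\Big)^{1/2}\le\frac{CN\delta^{1/2}}p.$$

For the second, the $S_j$ are centred, independent of each other and of all the $I_i$, and satisfy $\mathbb E\|S_j\|^2\le Cn/p$. This part therefore has second moment at most $CN\delta/p$.

For the third, each boundary term is bounded by $\|M\widehat G\|$ at a state with law $\mu_lM^t$ or $\mu_{l-1}M^t$, for a deterministic $t$. These laws are at most $\nu/p$, so $\mathbb E\|\mathcal B\|^2\le Cr^2/p$.

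Dividing by $N^2$ and using Step 2, we obtain
$$\mathbb E\|\Delta_l\|^2\le\frac Cp\big(\delta_{l-1}^{1/2}N_l^{-1}+N_{l-1}^{-1-\alpha}\big),\qquad l>\Lambda.\tag{A.7}$$

**Step 5: variance and unbiasedness.** Since $x\log(1/x)\le1/e$ on $(0,1]$, we have $\nu(\log_+w)\le D+1$. Markov's inequality and $n_{l+1}\ge\lambda n_l$ give
$$\delta_l\le\nu(w>s_l)\le\frac{D+1}{\log s_\Lambda}\,\lambda^{-(l-\Lambda)},\qquad l\ge\Lambda.\tag{A.8}$$
Also $2^l\le N_l\le2N_{l-1}^{\lambda}$. It follows that $N_lN_{l-1}^{-1-\alpha}\le2\cdot2^{-\alpha(l-1)/2}$, and that the normalizing constant of $\mathbb P_L$ lies in $[1,2]$. By (A.5) and (A.7),
$$\mathbb E\|\widehat H\|^2=\sum_l\frac{\mathbb E\|\Delta_l\|^2}{\mathbb P_L(l)}\le\frac Cp\Big\{\Lambda+1+\sum_{l>\Lambda}(1+l-\Lambda)^2\big(\delta_{l-1}^{1/2}+2^{-\alpha(l-1)/2}\big)\Big\}.\tag{A.9}$$
This is finite by (A.8). Consequently $\sum_l\mathbb E\|\Delta_l\|=\mathbb E\|\widehat H\|<\infty$, and
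$$\mathbb E\widehat H=\sum_l\mathbb E\Delta_l=\lim_lH_l=H.$$

**Step 6: cost.** For $l\ge\Lambda$, the expected number of proposals in one draw from $\mu_l$ is
$$\frac{s_l}{cp_l}\le\frac{N_l}{c\,p\,s_\Lambda}.$$
Level $l$ uses one draw from $\mu_l$ and at most $r$ draws from $\mu_{l-1}$. Its expected number of transitions is at most $N_l/p+N_l$. Since $\mathbb E N_L\le\Lambda+2$,
$$\mathbb E[\mathrm{cost}]\le\frac Cp\Big(1+\frac1{cs_\Lambda}\Big)(\Lambda+2)<\infty.\tag{A.10}$$

Finally, take the value of $\Lambda$ specified in the proposition. Then $cs_\Lambda\ge1$. By (A.8), $\delta_l\le\frac12\lambda^{-(l-\Lambda)}$, so $p\ge1/2$. Since $n_l\ge\lambda^{l-1}$ for $l\ge1$, we have $\Lambda\le C\log(2+\bar D)$. The stated bounds follow from (A.9) and (A.10). ∎

## Appendix B. Proof of Proposition 2.2

Put $b=\min\{1,1/w\}$, which is positive everywhere. The enlarged chain lives on finite paths $(x_0,\dots,x_i)$, $i\ge0$, and is specified as follows.

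- The kernel $\widetilde M$ draws $x'\sim M(x_i,\cdot)$. It moves to the one-point path $(x')$ with probability $b(x')$, and otherwise appends $x'$.
- The initial law $\widetilde\eta$ draws $i$ with probability $2^{-i-1}$, draws $x_0\sim\eta$, and runs $M$ for $i$ steps.
- The weight is $\widetilde w=2^{i+1}\min\{w(x_0),1\}\prod_{t=1}^i(1-b(x_t))$.
- The integrand is $G(x_i)$.

Consider the stationary chain on $\mathbb Z$ with marking probability $b$. Given the past, each time is marked with probability at least $\varepsilon\kappa(b)>0$. So there is almost surely a most recent mark.

The path from that mark to the present is a stationary Markov chain with kernel $\widetilde M$. Its marginal law is
$$\widetilde\nu(dx_0,\dots,dx_i)=\nu(dx_0)b(x_0)\prod_{t=1}^iM(x_{t-1},dx_t)(1-b(x_t)).$$
Thus $\widetilde\nu=\widetilde w\widetilde\eta/c$, and its last coordinate has law $\nu$.

Under $\widetilde\nu$, the probability that $i\ge j$ is at most $(1-\varepsilon\kappa(b))^j$. Since $\widetilde w\le2^{i+1}$, it follows that $\mathrm{KL}(\widetilde\nu\|\widetilde\eta)<\infty$. The bounded function $\widehat G(x_i)$ solves the Poisson equation for $\widetilde M$, because the last coordinate evolves by $M$. So (A1) holds for the enlarged chain, with the same $a$ and $H$, and Proposition 2.1 applies.

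It remains to convert the cost. Store $\widetilde w$ with the path and update it at each transition. Every enlarged operation then costs a bounded number of original operations, except for a draw from $\widetilde\eta$. Such a draw costs $2(i+1)$ operations, which has mean $4$ given the past. The expected cost therefore remains finite. ∎

## Appendix C. Proof of Proposition 2.3

Run Section 2.2 on the outer chain, with integrand $H(\cdot,\xi)$, with $\Phi$ the identity, and with $\Lambda$ as in Proposition 2.1. Appendix A uses $\Phi$ only through (A.3), which holds here because $\|H(z,\xi)\|\le C_0^2$. The result is unbiased for $\pi(H(\cdot,\xi))$. Its second moment and expected number of operations are at most $C\log(2+\bar D)$.

After cancelling the terms common to the long and short averages, the output has the form
$$\frac1{N_L\mathbb P_L(L)}\sum_{i=1}^{\mathcal N}\epsilon_iH(Z_i,\xi),\qquad\epsilon_i\in\{-1,1\}.$$
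The points and signs are generated without evaluating $H$. We have $\mathcal N\le2N_l$ on $\{L=l\}$. For $l>\Lambda$, (A.6) and $\mathbb P(I_j=0)\le\delta_{l-1}$ also give $\mathbb E[\mathcal N\mid L=l]\le CN_l\delta_{l-1}$.

Replace the values $H(Z_i,\xi)$ by conditionally independent estimates from Proposition 2.1. The mean is unchanged. By (A.8), the second moment increases by at most
$$C\log(2+\bar D)\sum_l\frac{\mathbb E[\mathcal N\mid L=l]}{N_l^2\,\mathbb P_L(l)}\le C\log(2+\bar D)\,(\Lambda+1).$$
The expected cost increases by at most $C\log(2+\bar D)\,\mathbb E\mathcal N$, and $\mathbb E\mathcal N\le2(\Lambda+2)$. Both increases are at most $C\log^2(2+\bar D)$. ∎

## Appendix D. Proof of Proposition 2.4

We build chains whose mean changes slightly at each of about $\log\bar D$ time scales. On each scale we apply a sequential information inequality in the manner of Wolfowitz [20], averaged over the parameter as in the van Trees inequality [6]. Throughout, $\bar D$ is sufficiently large.

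Put $t_1=\lceil e^{\sqrt{\bar D}}\rceil$ and $t_{j+1}=t_j^6$. Let $q$ be the largest integer with $T:=t_{q+1}\le e^{\bar D/8}$. Then
$$q\ge\log_6(\sqrt{\bar D}/16)-1.\tag{D.1}$$
We may assume that $VW\le t_1$, since otherwise the conclusion holds. In particular $V,W\le t_1$.

**Step 1: the models.** For $\vartheta\in\prod_{j=1}^q[-t_j^{-2},t_j^{-2}]$ put
$$\theta_t=\sum_{j\le q:\ t_j<t}\vartheta_j,\qquad\theta=\theta_\infty=\sum_{j=1}^q\vartheta_j.$$
Then $|\theta_t|\le1/2$, $\theta_t=\theta$ for $t>t_q$, and $\sum_{t\ge1}|\theta_t-\theta|\le\sum_jt_j^{-1}\le1$.

Let $B$ be a large integer, chosen below as a function of $\bar D$. Let $\mathsf S$ be the disjoint union of sets $\mathsf S_1,\dots,\mathsf S_{t_q}$ of size $B$ and a set $\mathsf S_\infty$ of size $B^2$. Let $\mathsf X\supset\mathsf S$ have size $\lfloor e^{\bar D}\rfloor|\mathsf S|$, and put $\mathsf S_0=\mathsf X\setminus\mathsf S$.

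Take $\eta$ uniform on $\mathsf X$, $\nu$ uniform on $\mathsf S$, and $w=\lfloor e^{\bar D}\rfloor\mathbf 1_{\mathsf S}$. Then $c=1$ and $D\le\bar D$.

The kernel chooses a set and then a uniform point in it:

- from $\mathsf S_t$, $0\le t<t_q$, it moves to $\mathsf S_{t+1}$;
- from $\mathsf S_{t_q}$ it moves to $\mathsf S_\infty$;
- from $\mathsf S_\infty$ it moves to $\mathsf S_1$ with probability $1/B$, and otherwise to $\mathsf S_\infty$.

This kernel preserves $\nu$.

Let $y=0$ on $\mathsf S_0$. On each other set $\mathsf S_t$, let $y$ take values $\pm1$ with average within $2/B$ of $\theta_t$. Take $g(z,x,\xi)=y(x)+\xi$ and work at $\xi=0$. Then $H=m=\nu(y)$, and $m\to\theta$ uniformly in $\vartheta$ as $B\to\infty$.

To check (A1) 1, let $\bar y_t$ be the average of $y-m$ on $\mathsf S_t$. Put
$$u_\infty=0,\qquad u_t=\bar y_\infty+\sum_{i=t+1}^{t_q}\bar y_i\quad(0\le t\le t_q),$$
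and let $\widehat y=y-m+u_t$ on $\mathsf S_t$. Then $M\widehat y=u_t$ on $\mathsf S_t$. For $t=\infty$ this is the identity $\bar y_\infty+B^{-1}\sum_{i=1}^{t_q}\bar y_i=0$, which expresses $\nu(y-m)=0$.

Hence $\widehat y-M\widehat y=y-m$. For large $B$ we have $|u_t|\le2$, $|\widehat y|\le4$ and $|m-\theta|\le T^{-2}$. The model therefore belongs to the stated class. So does every model obtained from it by permuting $\mathsf X$.

**Step 2: an idealized experiment.** Run the algorithm on a uniformly permuted model. Its output $U$ and cost $\tau$ satisfy
$$\mathbb EU=m,\qquad\mathbb E(U-m)^2\le V,\qquad\mathbb E\tau\le W.$$

Compare this with the following experiment, in which every point seen so far has a *depth*.

- A draw from $\eta$ returns a uniform unseen point and gives it depth $0$. An unseen point named by the algorithm also receives depth $0$. Such points have $y=w=0$.
- A draw from $M(x,\cdot)$ returns a uniform unseen point, whose depth $t$ is one more than that of $x$. It has $w=\lfloor e^{\bar D}\rfloor$ and a fresh label $y\in\{-1,1\}$ of mean $\theta_t$.

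Reveal the permutation only as it is needed. The two experiments can then be coupled to agree until one of the following occurs:

- a draw from $\eta$, or a newly named point, lies in $\mathsf S$;
- a draw repeats a point already seen;
- the chain moves from $\mathsf S_\infty$ to $\mathsf S_1$;
- a label differs because the sets are finite.

During the first $T$ operations, the first event has conditional probability at most $2e^{-\bar D}$ per operation. The others have probability $O(T/B)$ per operation. For large $B$, the experiments therefore agree for $T$ operations except with probability $\epsilon=3Te^{-\bar D}\le3T^{-7}$.

Let $U'$ be $U$ clipped to $[-T,T]$. Then $|U'-m|\le|U-m|$ and $|U-U'|\le(U-m)^2/T$. Write $\mathbb E_\vartheta$ for the idealized experiment, and define
$$F_j(\vartheta)=\mathbb E_\vartheta[(U'-\theta)\mathbf 1\{\tau\le t_{j+1}\}],\qquad 1\le j\le q.$$
In the real experiment, unbiasedness and the Cauchy–Schwarz and Markov inequalities give
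$$|\mathbb E[(U-m)\mathbf 1\{\tau\le t\}]|=|\mathbb E[(U-m)\mathbf 1\{\tau>t\}]|\le\sqrt{VW/t}.$$
Transferring the real bounds through the coupling, we obtain, uniformly in $\vartheta$,
$$|F_j|\le\sqrt{VW/t_{j+1}}+V/T+T^{-2}+4T\epsilon\le2t_j^{-5/2},\tag{D.2}$$
and
$$\mathbb E_\vartheta[(U'-\theta)^2\mathbf 1\{\tau\le T\}]\le2V+T^{-1},\qquad\mathbb E_\vartheta[\tau\wedge T]\le2W,\qquad\mathbb P_\vartheta(\tau\le t_{j+1})\ge\tfrac34.\tag{D.3}$$

**Step 3: one inequality for each scale.** The coordinate $\vartheta_j$ affects only labels of depth greater than $t_j$. No such label appears in the first $t_j$ operations.

If operation $i$ creates a label $y$ of depth $t>t_j$, put $\zeta_{ij}=y/(1+y\theta_t)$. Otherwise put $\zeta_{ij}=0$. These scores are martingale differences in $i$, bounded by $2$. Hence
$$\Sigma_j=\sum_{t_j<i\le\tau\wedge t_{j+1}}\zeta_{ij}\qquad\text{satisfies}\qquad\mathbb E_\vartheta\Sigma_j^2\le4e_j,\quad e_j:=\mathbb E_\vartheta[\tau\wedge t_{j+1}-\tau\wedge t_j].$$

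Given all randomness other than the labels, the first $T$ operations form a finite decision tree. Since $U'$ is bounded, $F_j$ is a polynomial in $\vartheta$. Differentiating it gives
$$\mathbb P_\vartheta(\tau\le t_{j+1})+\partial_jF_j=\mathbb E_\vartheta[(U'-\theta)\mathbf 1\{t_j<\tau\le t_{j+1}\}\Sigma_j]\le2\sqrt{v_je_j},$$
where $v_j=\mathbb E_\vartheta[(U'-\theta)^2\mathbf 1\{t_j<\tau\le t_{j+1}\}]$.

By (D.3), $\sum_jv_j\le2V+T^{-1}$ and $\sum_je_j\le2W$. Sum over $j$, and use the Cauchy–Schwarz inequality and $W\le T$. This gives
$$\tfrac34q+\sum_{j=1}^q\partial_jF_j(\vartheta)\le2\sqrt{4VW+2}.$$

Now average uniformly over $\vartheta$. By the fundamental theorem of calculus and (D.2), the average of $\partial_jF_j$ has absolute value at most
$$t_j^2\sup|F_j|\le2t_j^{-1/2}\le\tfrac14.$$
Therefore $q/2\le2\sqrt{4VW+2}$, that is, $VW\ge(q^2-32)/64$. The result follows from (D.1). ∎
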